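# To Exactly Characterize the Limit of Label-Free In-Context Learning for Optimizing CSMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer-based in-context learning (ICL) has been proposed for tuning CSMA under an unknown node density. Its existing guarantees need a prompt labelled with good contention windows for that same density. We remove the labels and give the optimizer only the last $M$ channel outcomes. We determine the smallest worst-case throughput loss over all architectures, including its leading constant. With at most $\bar N\ge\sqrt M$ nodes and $\ln\ln\bar N\le M^{o(1)}$, it is
$$(\kappa+o(1))\,\frac{\frac12\ln M+\ln\ln\bar N}{M},$$
where $\kappa$ is an explicit function of the slot durations. The loss arises because a well-tuned channel looks almost the same at every large density. An optimal optimizer must therefore write its own estimate into the channel, and ours does so with a sparse pattern of silent slots. In contrast, transformers that ignore the order of their context lose at least a constant times $M^{-2/3}$, and this exponent is tight in dense networks. Finally, we bound the extra loss caused by arbitrary density changes and shared context errors.

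## 1 Introduction

The throughput of CSMA depends on matching the contention window to the number $N$ of contending nodes. Bianchi's model [2] gives the best window when $N$ is known. In a real network, nodes come and go, and a new node knows only what it has heard on the channel.

In the CSMA literature, adaptive schemes update a stored window or density estimate from channel feedback (e.g., [3], [4], [5]). A newcomer does not share this stored state. Limited-sensing protocols (e.g., [6]) address late arrivals for a different task, the resolution of collisions among arriving packets.

Recently, Hao, Li and Duan [1] proposed a transformer that predicts the window from $M$ examples in its prompt. Building on ICL training theory (e.g., [7]), they bound its prediction and throughput losses. However, each example is labelled with an optimal or perturbed window for the current density. Finding such a window is the original problem. This leads to our first question:

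- *Q1. How close to the optimal throughput can any in-context optimizer get, if its context holds only the last $M$ channel outcomes?*

In the learning literature, the closest work is by Schneider and Vodrahalli [8]. For adversarial online learning from the last $M$ reward vectors, they prove an optimal regret of $\Theta(M^{-1/2})$ per round and show that symmetric learners fail. Their observations do not depend on the learner's actions, and they leave partial feedback open. Finite-window controllers are known to be near-optimal under filter stability [9], but that theory does not give the minimax loss for a fixed unknown parameter. Han, Kostina and Hassibi [10] show that low-regret linear control needs logarithmically many communicated bits. They have a separate communication link, whereas here information must be paid for in throughput. Our second question is:

- *Q2. Which optimizer attains the limit, and is the position-free attention of [1] enough?*

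There are two technical challenges. First, good control erases the evidence about $N$, so a sliding context forgets the density precisely when the optimizer performs well. Second, the optimizer has no clock and no record of its actions, yet it must recover from any context.

Our main results are as follows.

- *Exact limit of label-free ICL (Theorem 5.5).* The minimax throughput loss is $(\kappa+o(1))\Lambda/M$. Here $e^\Lambda$ counts the densities that need different windows but look alike when well tuned. There is a threshold at $\bar N\approx M^{1/4}$, below which the loss is smaller than every power of $1/M$.
- *Separation between architectures (Theorem 3.1).* In dense networks with polynomially many nodes, the best order-blind transformer loses $M^{-2/3}$ up to logarithms. It suffers a constant loss when $\ln\bar N\ge M^2$, whereas $\ln\bar N=M^2$ still allows a loss of $O(\ln M/M)$ in general.
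- *Extension to changing densities and erroneous data (Theorem 6.1).* Each density change, shared context error or wrong output costs only $O(\Lambda\ln^2\Lambda)$ slots' worth of throughput, although it affects the context for $M$ slots.

Several ingredients are classical. The term $\frac12\ln M$ is Rissanen's description length of one parameter [11]. The constant $\kappa$ comes from a capacity per unit cost, which Verdú [12] characterized and attained by pulse-position signalling. Actions serve as signals in [13] and as external memory in [14]. Context-triggered watermarks appear in [15], and bisection with sequential tests in [16]. Our contribution is to show that these costs govern in-context channel access, and to attain them exactly with a clock-free sliding-window rule.

Section 2 gives the model, and Section 3 analyzes the order-blind benchmark. Section 4 builds our optimizer, and Section 5 proves that it is optimal. Section 6 treats changes and errors, and Section 7 concludes.

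## 2 System Model and Problem Formulation

We consider slotted $p$-persistent CSMA with an unknown number $N\in\{2,\dots,\bar N\}$ of saturated nodes.

i) In slot $t$, each node transmits independently with probability $\tau_t\in[0,1]$. This corresponds to the window $W_t=2/\tau_t-1$. We call the slot *silent* if $\tau_t=0$ and *jammed* if $\tau_t=1$.

ii) All nodes hear the outcome $Y_t\in\{0,1,2\}$, meaning idle, success or collision. These last $T_\sigma$, $T_s$ and $T_c$, and a success carries payload time $T_P$. Given the past, $Y_t$ has the law $P_{N,\tau_t}$ of $\min\{2,\mathrm{Bin}(N,\tau_t)\}$.

iii) An *in-context optimizer* is any map $\pi:\{0,1,2\}^M\to[0,1]$. It sets $\tau_t=\pi(\mathcal C_t)$, where $\mathcal C_t=(Y_{t-M},\dots,Y_{t-1})$. The initial context is arbitrary. Our lower bounds also allow $\pi$ to depend on $t$.

Thus a node that has listened for $M$ slots agrees exactly with all the others. No decoupling approximation is used.

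Let $T(Y)$ be the duration of outcome $Y$. The benchmark is the optimal throughput used in [1], [2]:
$$U_N^*=\max_\tau\frac{T_P\,P_{N,\tau}(1)}{\mathbb E_{N,\tau}T(Y)} .$$
Write $\tau_N^*$ for the maximizer, $P_N^*$ for its outcome law and $\bar T_N$ for its mean slot duration. The *regret* of a slot is
$$\mathcal L_N(\tau)=U_N^*\,\mathbb E_{N,\tau}T(Y)-T_P\,P_{N,\tau}(1)\ \ge 0 .$$
Let $\bar{\mathcal L}$ be the mean of $\mathbb E\mathcal L_N(\tau_t)$ over $t\le T$. The throughput loss over these slots is
$$U_N^*-\frac{T_P\sum_{t\le T}\Pr(Y_t=1)}{\sum_{t\le T}\mathbb E\,T(Y_t)}=\frac{\bar{\mathcal L}}{\frac1T\sum_{t\le T}\mathbb E\,T(Y_t)} .\tag{1}$$
The last denominator is $\Theta(1)$, and it equals $\bar T_N+O(\bar{\mathcal L}^{1/2})$ by Lemma A.1(a). Let $\Delta U_N(\pi)$ be the upper limit of (1) as $T\to\infty$. Our objective is
$$\Delta U^*(M,\bar N)=\inf_\pi\max_{2\le N\le\bar N}\Delta U_N(\pi).$$

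**Assumption 1.** Idle slots are short: $T_\sigma\le T_c/30$.

Let $g>0$ solve $(1-g)e^g=1-T_\sigma/T_c$. As $N\to\infty$, we have $N\tau_N^*\to g$. Write $P^*$, $U^*$ and $\bar T$ for the limits of $P_N^*$, $U_N^*$ and $\bar T_N$, so that $P^*(0)=e^{-g}$. Define
$$\kappa=\frac{U^*T_\sigma}{g\,\bar T},\qquad
\Lambda=\begin{cases}\ln\big(\bar N^2/\sqrt M\big),&\bar N\le\sqrt M,\\[2pt] \ln\big(\sqrt M\,\ln(e\bar N/\sqrt M)\big),&\bar N\ge\sqrt M.\end{cases}$$
The network settings of [1, Table 1] satisfy Assumption 1 and give $g\approx0.103$ and $\kappa\approx0.43$.

We let $M\to\infty$. Except in Theorem 3.1 and Theorem 5.5(b), we assume that, for a fixed $\gamma\in(0,1/4)$,
$$\bar N\ge M^{1/4+\gamma}\quad\text{and}\quad\ln\ln\bar N\le M^{o(1)} .\tag{2}$$
Then $\Lambda\ge2\gamma\ln M$ and $\ln\Lambda=o(\ln M)$. Positive constants $c,C$ depend only on the durations and $\gamma$. All estimates are uniform in $N$ and in the initial context. We write $\|\cdot\|$ for the maximum norm. The *count vector* of a set of slots lists how often each outcome occurs there.

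## 3 Benchmark: Order-Blind Transformers

Call $\pi$ *order-blind* if it depends only on the count vector of its context. Any transformer that reads the outcomes from a fixed query token, without positional encoding or a causal mask, is order-blind. This holds at every depth and width, and it includes the attention layer of [1] applied to outcome tokens.

**Theorem 3.1.** *Let $M$ be large and $\bar N\ge M$.*

*(a) Every order-blind optimizer satisfies*
$$\max_{M^{2/3}\le N\le\bar N}\Delta U_N(\pi)\ge c\min\Big\{1,\frac{(\ln\bar N)^{1/3}}{M^{2/3}}\Big\}.$$

*(b) One uniform attention head with a logistic readout achieves*
$$\Delta U_N(\pi)\le C\Big(\frac{(\ln\bar N)^{2/3}}{M^{2/3}}+\frac1{N^2}\Big)\quad\text{for all }N\le\bar N .$$

The proof is in Appendix B. No training method can overcome the bound in (a). We therefore turn to an optimizer that uses the order of its context.

## 4 Label-Free ICL for Optimizing Channel Access

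Our optimizer has four steps: density quantization, watermark construction, context checking, and search. It uses the parameters
$$\lambda=(\ln\Lambda)^2,\quad F=\lceil\Lambda\lambda\rceil,\quad R=\lfloor(1-\lambda^{-1/2})M\rfloor,\quad \delta=\Big(\frac{\ln\Lambda}{\ln M}\Big)^{1/5}.$$

### 4.1 Step I: Density Quantization

Set $n_1=2$ and $n_{m+1}=\lceil(1+M^{-1/2})n_m\rceil$. The indices $m$ with $n_m\le\bar N$ are the *levels*. Put $\hat\tau_m=\tau^*_{n_m}$ and $Q_m=P^*_{n_m}$. Level $m$ is *dense* if $n_m>M^{1/5}$. Only dense levels will carry a watermark.

### 4.2 Step II: Watermark Construction

A *marker* is a collision followed by $\ell-1$ successes. Its probability under $P^*$ is $q=P^*(2)P^*(1)^{\ell-1}$. Choose the largest $\ell$ with $k:=qR\ge\delta\ln M$. Then $k=\Theta(\delta\ln M)$ and $\ell=\Theta(\ln M)$. Markers occur by chance, so they give the nodes common reference points at no cost. Set
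$$J=\lceil\lambda^3e^\Lambda\rceil,\quad r=\Big\lceil\frac{4\ln J}{\ln M}\Big\rceil,\quad B=\lceil J^{1/r}\rceil,\quad \rho=\Big\lceil\frac{(1+4\delta)\ln B}{gk}\Big\rceil,\quad D=rB\rho .$$
By (2), we have $M^c\le B\le M^{1/4}+1$ and $\rho=\Theta(1/\delta)\to\infty$. Hence
$$B^r\ge J,\qquad D\le M^{1/3},\qquad kr\rho=(1+o(1))\Lambda/g.\tag{3}$$

The $D$ slots after a marker form its *frame*. Divide the frame into blocks of $\rho$ slots, indexed by $(i,b)$ with $0\le i<r$ and $0\le b<B$. A dense level $m$ *owns* the blocks $(i,b_i)$, where $b_0,\dots,b_{r-1}$ are the base-$B$ digits of $m\bmod B^r$. Other levels own no blocks.

To *hold* level $m$ means to stay silent in the blocks it owns and to play $\hat\tau_m$ elsewhere.

### 4.3 Step III: Context Checking

Let $\theta(j)=\sqrt{\min\{Fj,\lambda^5M\}}$.

**Definition 4.1.** An interval of at most $R$ slots is *$m$-balanced* if every subinterval, of length $j$ say, has count vector within $\theta(j)$ of $jQ_m$. It is *$m$-regular* if it is $m$-balanced and, when $m$ is dense, at most $(1+\delta)k$ markers end in it.

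Level $m$ is *accepted at time $t$* if $[t-R,t-1]$ is $m$-regular and, when $m$ is dense, the following also hold:

- at least $(1-\delta)k$ markers end in this interval;
- in the frames of these markers, every slot before $t$ in a block owned by $m$ is idle.

Since $R+F+\ell\le M$, the context $\mathcal C_t$ determines the accepted levels at all times $t-F,\dots,t$.

### 4.4 Step IV: Search and Restart

A *flag* is a string of $F$ consecutive collisions. It starts the following deterministic procedure.

**Search.** Initially all levels are candidates. Play one silent slot, and then *test* a median candidate $m$ by playing $\hat\tau_m$ repeatedly. After $j$ slots of the test, let $G_j$ be their idle count minus $jQ_m(0)$. Apply the first case that fits, and continue the test if none does.

- If the slots of this test are not $m$-balanced, abort.
- If $G_j>\sqrt{\lambda j}$, discard all candidates $\ge m$.
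- If $G_j<-\sqrt{\lambda j}$, discard all candidates $\le m$.
- If $j=j_{\max}:=\lfloor M/\lambda^3\rfloor$, commit to $m$.

After a discard, play one silent slot and test the new median, or abort if no candidate remains. After a commit, play one silent slot and then hold $m$, using only markers that occur during this hold. Abort as soon as the last $R$ slots of the hold (all of them, if fewer) are not $m$-regular. To abort means to jam from then on.

> **Algorithm 1: the optimizer $\pi^*$ at time $t$**
>
> 1. If $\mathcal C_t$ contains a flag, replay Search on the outcomes after the last flag and play its next action.
> 2. Otherwise, if some level $m$ is the only accepted level at each of the times $t-F,\dots,t$, hold $m$.
> 3. Otherwise, jam.

Algorithm 1 is a fixed function of the context, and a transformer can compute it. There are $O(\sqrt M\ln\bar N)$ levels, and each check compares an integer count with a precomputed threshold. So a Boolean circuit of size $\mathrm{poly}(M,\ln\bar N)$ selects the action. With one-hot embeddings of (position, outcome) pairs, one uniform attention layer passes the whole context to the query token. A ReLU network of polynomial size then evaluates the circuit.

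## 5 Performance Analysis of Label-Free ICL

### 5.1 Lower Bound for All Architectures

**Theorem 5.1.** *Every in-context optimizer satisfies*
$$\max_{N\le\bar N}\Delta U_N(\pi)\ge(\kappa-o(1))\Lambda/M .$$
*The same bound holds if $\tau_t$ may depend on the whole past and on $N$, provided that some listener's rule $\tilde\tau_t=\tilde\pi_t(\mathcal C_t)$ has long-run mean regret $O(\Lambda/M)$ for every $N$.*

*Proof.* See Appendix C. ∎

Intuitively, every context must contain about $\Lambda$ nats about $N$. The cheapest signal is a silent slot, which conveys $g$ nats at regret $U^*T_\sigma$. The second statement shows that stored state does not avoid this cost, as long as a newcomer must be able to infer its window from $M$ slots.

### 5.2 Regret Analysis of Algorithm 1

Cut time into *epochs*, each ending when a flag is completed. We first bound the cost of one epoch, and then show that epochs are usually long.

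**Lemma 5.2.** *There is a rate $\beta_N=(\kappa+o(1))\bar T_N\Lambda/M$ with the following property. Each epoch has a random overhead $Z\ge0$ such that, for every $n$, its first $n$ slots have total regret at most $\beta_Nn+Z$. Given the history at the start of the epoch, $Z$ has mean $O(F)$.*

*Proof.* See Appendix D. ∎

**Lemma 5.3.** *Given any history ending with a flag, the next epoch lasts more than $H=\lceil\Lambda M\rceil$ slots with probability $1-o(1)$.*

*Proof.* See Appendix E. ∎

**Proposition 5.4.** *For every $N\le\bar N$, initial context and bounded stopping time $\sigma$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le\sigma}\mathcal L_N(\tau_t)\le(\kappa+o(1))\frac{\bar T_N\Lambda}{M}\,\mathbb E\sigma+O(F).$$

*Proof.* Let $K$ count the epochs, other than the first, that start by slot $\sigma$. Whether an epoch is counted is known before its first slot. By Lemma 5.3, each counted epoch is longer than $H$ with conditional probability at least $1/2$. At most $\sigma/H+1$ counted epochs are that long. Hence $\mathbb EK\le2\mathbb E\sigma/H+2$.

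Lemma 5.2 now bounds the regret by $(\beta_N+O(F/H))\mathbb E\sigma+O(F)$. Finally, $F/H=O(\lambda/M)=o(\Lambda/M)$. ∎

### 5.3 Exact Throughput Guarantee

**Theorem 5.5.** *Suppose that Assumption 1 holds.*

*(a) Under (2),*
$$\Delta U^*(M,\bar N)=(\kappa+o(1))\frac{\Lambda}{M},$$
*and Algorithm 1 attains this loss from every initial context.*

*(b) If $\bar N\le M^{1/4-\gamma}$, then $\Delta U^*(M,\bar N)\le\exp(-M^{c})$ for large $M$.*

*Proof.* For (a), combine Theorem 5.1 with (1) and Proposition 5.4 at $\sigma=T\to\infty$. For (b), see Appendix F. ∎

When $\bar N\ge\sqrt M$, we have $\Lambda=(1+o(1))(\frac12\ln M+\ln\ln\bar N)$, which gives the formula in the abstract. When $\bar N=M^\alpha$ with $\alpha>1/4$, the loss is
$$(\kappa+o(1))\min\{2\alpha-\tfrac12,\tfrac12\}\,\frac{\ln M}{M}.$$
For $\alpha<1/4$, the small differences between the laws $P_N^*$ already reveal $N$, so no watermark is needed.

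## 6 Extension to Changing Densities and Erroneous Data Input

We now let an adaptive adversary *intervene* before any slot. In one intervention it may change the density to any value in $\{2,\dots,\bar N\}$, replace the common context by any word, and override the common output for that slot. Arriving nodes are assumed to hold the common context.

**Theorem 6.1.** *If there are $S$ interventions in $T$ slots, Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le T}\mathcal L_{N(t)}(\tau_t)\le(\kappa+o(1))\frac\Lambda M\,\mathbb E\sum_{t\le T}\bar T_{N(t)}+O(\Lambda\ln^2\Lambda)\,(\mathbb ES+1).$$

*Proof.* A slot with an intervention has regret $O(1)$. The other slots form at most $S+1$ stretches. Each stretch has a fixed density, starts from some context, and ends at a bounded stopping time. Apply Proposition 5.4 to each stretch, conditionally on its start, and sum. ∎

The optimal constant therefore survives any intervention rate $o(1/(M\ln^2\Lambda))$. This also covers a trained model, shared by all nodes, that departs from Algorithm 1 on such a fraction of its own slots.

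## 7 Conclusion

We determined the minimax throughput loss of in-context channel access without labels. It is the cost of keeping a description of the node density in the last $M$ outcomes. Sparse silence attains this cost, while order-blind transformers lose polynomially more.

Our results are asymptotic, and we have not optimized the lower-order terms. The optimal transformer is constructed, and we do not show that gradient descent finds it. We also assume that all nodes hear the same outcomes. Training guarantees and node-specific sensing errors remain open.

## Appendix A: Two Useful Lemmas

Put $u=1/N$ and $a=T_\sigma/T_c$, and call $y=N\tau/(1-\tau)\in[0,\infty]$ the *load*. Let $\Phi(y)=(1+uy)^{1/u}$, with $\Phi(y)=e^y$ at $u=0$. The outcome law and the throughput are
$$\frac{(1,\ y,\ \Phi(y)-1-y)}{\Phi(y)}\qquad\text{and}\qquad\frac{T_P}{T_s+T_c(a+\Phi(y)-1-y)/y}.$$
For $u\in[0,1/2]$ we have $\Phi''\ge1/2$. So the optimal load $y^*(u)$ is the unique root of $y\Phi'(y)-\Phi(y)+1=a$. It is positive and smooth on $[0,1/2]$, and $y^*(0)=g$. Substitution gives
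$$\mathcal L_N(\tau)=U_N^*T_c\,\frac{\Phi(y)-\Phi(y^*)-\Phi'(y^*)(y-y^*)}{\Phi(y)} .\tag{4}$$

**Lemma A.1.**

*(a) $\mathcal L_N(\tau)=\Theta(\min\{1,(y-y^*)^2\})$ and $\|P_{N,\tau}-P_N^*\|\le C\mathcal L_N(\tau)^{1/2}$.*

*(b) $\|P_N^*-P_n^*\|=\Theta(|1/N-1/n|)$, also when $n=\infty$.*

*(c) Let $d=\min\{1,|\ln(N/n)|\}$ and $P=P_{N,\tau_n^*}$. Then $\mathcal L_N(\tau_n^*)\le Cd^2$ and $\|P-P_n^*\|\le Cd$. The difference $P(0)-P_n^*(0)$ has the sign of $n-N$ and absolute value at least $c_1d$, for a constant $c_1>0$. If $d<1$, then $P(0)\ge c$.*

*(d) $\mathrm{KL}(P_{N,\tau}\|P_N^*)\le\chi_N\mathcal L_N(\tau)$ for all $\tau$, where $\chi_N\to\chi:=g/(U^*T_\sigma)$ as $N\to\infty$.*

*Proof.* (a) The fraction in (4) is continuous on the compact set $[0,1/2]\times[0,\infty]$ and equals $1$ at $y=\infty$. It vanishes only at $y=y^*$, where its second derivative is positive. The outcome law is smooth in $(u,y)$, which gives the second claim.

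(b) Smoothness gives the upper bound. Conversely, the law determines $y=P(1)/P(0)$ and
$$-\ln P(0)=\int_0^y\frac{ds}{1+us}.$$
On the range of $y^*$, the $u$-derivative of this integral is at most $-c$. Hence $u$ is a Lipschitz function of the optimal law.

(c) The load is $y^*(1/n)N/n$, and $|1/N-1/n|\le d$. Thus (a) and (b) give the upper bounds. The other claims follow from $P(0)=P_n^*(0)^{N/n}$, since $P_n^*(0)$ stays away from $0$ and $1$.

(d) The divergence and the regret are smooth near $y^*(u)$, and both vanish there with their first derivatives. By (a), their ratio extends continuously to $[0,1/2]\times[0,\infty]$. Its maximum over $y$ is therefore continuous in $u$, and it suffices to treat $u=0$.

There, (4) equals $U^*T_c\,h(y-g)$ with $h(x)=1-(1+x)e^{-x}$. We must show that
$$\mathrm{KL}\le(g/a)\,h(y-g).$$
Assumption 1 gives $g<1/4$. Hence
$$a/g^2=\int_0^1se^{gs}\,ds<0.592<h(2),$$
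so $(g/a)h(2)\ge1/g$. On $(0,1/4]$ we also have
$$g+\ln(2/g^2)\le1/g,\qquad \tfrac94\ln\tfrac{9}{4g}-2\le1/g .\tag{5}$$
Indeed, after multiplication by $g$ both left sides are increasing, and both are below $1$ at $g=1/4$.

Suppose that $y\ge2+g$. Every entry of $P^*$ is at least $e^{-g}g^2/2$, so $\mathrm{KL}\le g+\ln(2/g^2)$. The claim follows from (5), because $h$ increases on $[0,\infty)$.

Suppose that $y\le2+g$. Data processing from the Poisson laws gives $\mathrm{KL}\le y\ln(y/g)-y+g$. Put
$$\psi(y)=(g/a)h(y-g)-\big(y\ln(y/g)-y+g\big).$$
Then $\psi(0)=\psi(g)=\psi'(g)=0$, and $\psi(2+g)\ge0$ by (5). Moreover,
$$y\psi''(y)=(g/a)\,y(1+g-y)e^{g-y}-1 .$$
The product on the right is log-concave where it is positive, and it exceeds $1$ at $y=g$. So $\psi$ is convex on one interval containing $g$ and concave on either side of it. On the convex part, $\psi\ge0$. Each concave part of $[0,2+g]$ then has nonnegative endpoint values, so $\psi\ge0$ there too. ∎

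**Lemma A.2.**

*(a) The numbers $\ln n_m$ are at least $1/(2\sqrt M)$ apart, and there are $e^{O(\Lambda)}$ levels. The largest $n_m\le N$ satisfies $\ln(N/n_m)\le M^{-1/2}$.*

*(b) At least $ce^\Lambda$ levels satisfy $1/n_m\le1/\bar N+M^{-1/2}$.*

*(c) For $b\ge1$, any interval of length $b/\sqrt M$ contains at most $Cbe^\Lambda$ of the numbers $1/n_m$.*

*Proof.* Part (a) follows from the recursion and (2). All integers from $2$ to $\min\{\bar N,\sqrt M\}$ occur among the $n_m$.

If $\bar N\le\sqrt M$, the condition in (b) describes an interval of densities of length at least $\bar N^2/(2\sqrt M)$. The reciprocals are at least $\bar N^{-2}$ apart, which gives (c).

If $\bar N\ge\sqrt M$, that interval starts at or above $\sqrt M/2$, and its endpoints have ratio $1+\bar N/\sqrt M$. Consecutive $n_m$ in it have ratio $1+\Theta(M^{-1/2})$. It thus contains $\Theta(e^\Lambda)$ levels. The other levels have $n_m<\sqrt M$, so their reciprocals are at least $1/M$ apart. This gives (b) and (c). ∎

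## Appendix B: Proof of Theorem 3.1

### B.1 Lower bound

Let $\epsilon=c_0\min\{1,(\ln\bar N/M^2)^{1/3}\}$, where the small constant $c_0$ is chosen last. For large $M$ we have $\epsilon\ge M^{-2/3}$. Choose a set $\mathcal J$ of integers in $[M^{2/3},\bar N]$ whose logarithms are at least $C_1\sqrt\epsilon$ apart, with $|\mathcal J|\ge c\ln\bar N/\sqrt\epsilon$. Draw $N$ uniformly from $\mathcal J$.

Suppose that the mean regret over $T\ge2M$ slots, averaged over $N$, is at most $\epsilon$. We derive a contradiction.

Write $P_s=P_{N,\tau_s}$ and $e_s=\mathbb E\mathcal L_N(\tau_s)+\epsilon$. In the plane of vectors with coordinate sum zero, let $w$ be a unit normal at $P^*$ to the curve of outcome laws with $u=0$. Since $1/N\le\epsilon$, Lemma A.1(a) and Taylor's formula give
$$\mathbb E\|P_s-P^*\|^2+\mathbb E\,\mathrm{KL}(P_s\|P^*)+\mathbb E|w\cdot(P_s-P^*)|\le Ce_s .\tag{6}$$
Let $j=\lfloor c_2/\epsilon\rfloor$ for a small constant $c_2$, so that $1\le j<M$. By Markov's inequality there is a time $t\in(M,T]$ at which $e_t$, the mean of the preceding $j$ values $e_s$, and the mean of the preceding $M$ values are all at most $C\epsilon$.

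With probability at least $0.9$, we have $\mathcal L_N(\tau_t)\le C\epsilon$. The load is then $g+O(\sqrt\epsilon)$, which identifies $N$ in $\mathcal J$ if $C_1$ is large. Since $\pi$ is order-blind, some function $f$ satisfies
$$\Pr(f(S_1+S_2)=N)\ge0.9,$$
where $S_1$ and $S_2$ are the count vectors of the first $M-j$ and last $j$ slots of $\mathcal C_t$.

Couple each $Y_s$ maximally, given $N$ and the past, with a variable $Y_s^\circ$ of law $P^*$. The sequence $Y^\circ$ is i.i.d. and independent of $N$. Let $S_1^\circ$ be its count vector on the first $M-j$ slots of the context. Then $S_1-S_1^\circ$ equals $\sum_s(P_s-P^*)$ plus a martingale term. That term has second moment at most
$$C\sum_s\mathbb E\|P_s-P^*\|\le CM\sqrt\epsilon .$$

Now replace $S_2$ by an independent multinomial vector $S_2'$ with parameters $(j,P^*)$. By (6), the chain rule and Pinsker's inequality, this changes the law of $(N,S_1,S_1^\circ,S_2)$ by at most $C\sqrt{j\epsilon}\le0.1$ in total variation. Put $V=S_1+S_2'-S_1^\circ-jP^*$. From (6) and $\epsilon\ge M^{-2/3}$,
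$$\mathbb E\|V\|\le CM\sqrt\epsilon,\qquad\mathbb E|w\cdot V|\le CM\epsilon .$$
So with probability at least $0.7$, both $f(S_1+S_2')=N$ and $V$ lies in a fixed rectangle with sides $CM\sqrt\epsilon$ and $CM\epsilon$.

Each translate of this rectangle contains at most $CM^2\epsilon^{3/2}$ count vectors. Each value of $S_2'$ has probability at most $C/j$. Finally, $N$ is uniform and independent of the translate, which is determined by $S_1^\circ$. Therefore
$$0.7\le\frac{CM^2\epsilon^{3/2}}{j|\mathcal J|}\le\frac{CM^2\epsilon^3}{\ln\bar N}\le Cc_0^3 .$$
This is false for small $c_0$. As $\mathcal J$ is finite, some $N\in\mathcal J$ has mean regret above $\epsilon$ for infinitely many $T$. Now apply (1).

### B.2 Upper bound

Let $\eta=(\ln\bar N/M)^{2/3}$. We may assume that $\eta$ is small, since otherwise the bound is trivial. Put $p=1-e^{-g}$. If the context has $s$ non-idle slots, choose
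$$\tau/(1-\tau)=e^{-\eta(s-Mp)} .$$
This is a logistic function of $s/M$, which one uniform attention head computes.

Let $\omega(s)=\Phi(Ne^{-\eta(s-Mp)})-1$ be the odds of a non-idle slot. The last $M$ non-idle indicators form an irreducible Markov chain. As for finite-memory urns [17], its stationary law is explicit. Give a binary word of length $M+1$ with $s$ ones the weight $\prod_{i<s}\omega(i)$. Its first and last $M$ letters have the same law, and its last letter has the required conditional odds. So these weights are stationary.

The law $\nu$ of the number of ones satisfies
$$\varphi(s):=\ln\frac{\nu(s+1)}{\nu(s)}=\ln\omega(s)+\ln\frac{M+1-s}{s+1}.$$
Since $(\Phi(y)-1)/y$ increases, $\varphi(s+1)\le\varphi(s)-\eta$. Let $s^*$ be a mode of $\nu$. Then $\nu(s^*\pm i)e^{\eta i(i-1)/2}$ is nonincreasing in $i\ge0$. Comparison with a discrete Gaussian on each side gives $\mathbb E_\nu(s-s^*)^2\le C/\eta$.

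Let $s_0=\lfloor Mp+\eta^{-1}\ln(N/g)\rfloor=M(p+O(\sqrt\eta))$. The load at $s_0$ is $ge^{O(\eta)}$, so $\varphi(s_0)=O(\sqrt\eta+1/N)$. Hence $\eta|s^*-s_0|=O(\sqrt\eta+1/N)$.

Dropping one letter changes $s$ by at most one. The stationary load therefore satisfies $\mathbb E\ln^2(y/g)\le C(\eta+N^{-2})$. Since $y^*(1/N)=g+O(1/N)$, Lemma A.1(a) and (1) finish the proof. ∎

## Appendix C: Proof of Theorem 5.1

Draw $N$ uniformly from the set $\mathcal J$ of densities $n_m$ in Lemma A.2(b), and put $Q=P^*_{\bar N}$. All these densities tend to infinity, and $\|P_N^*-Q\|\le C/\sqrt M$. For $P=P_{N,\tau}$, Lemma A.1 gives
$$\begin{aligned}\mathrm{KL}(P\|Q)&=\mathrm{KL}(P\|P_N^*)+\sum_i(P(i)-P_N^*(i))\ln\frac{P_N^*(i)}{Q(i)}+\mathrm{KL}(P_N^*\|Q)\\&\le(\chi+o(1))\mathcal L_N(\tau)+C\sqrt{\mathcal L_N(\tau)/M}+C/M .\end{aligned}$$
For $t>M$, the chain rule and convexity of divergence give
$$I(N;\mathcal C_t)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathcal C_t\mid N)\,\|\,Q^{\otimes M}\big)\le\sum_{s=t-M}^{t-1}\mathbb E\,\mathrm{KL}(P_{N,\tau_s}\|Q).$$
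Fix $T\ge M^2$. Let $\bar{\mathcal L}$ be the mean regret over $T$ slots, averaged over $N$. Let $\bar I$ be the mean of $I(N;\mathcal C_t)$ over $M<t\le T$. By Jensen's inequality,
$$\bar I\le(\chi+o(1))M\bar{\mathcal L}+C\sqrt{M\bar{\mathcal L}}+C.\tag{7}$$

We claim that $\bar{\mathcal L}\ge(1-o(1))\Lambda/(\chi M)$. We may assume that $\bar{\mathcal L}\le\Lambda/(\chi M)$. The context determines the list
$$\{n\in\mathcal J:\ \mathcal L_n(\tau_t)\le\Lambda^2/M\}.$$
Each $n$ in the list has load $y^*(1/\bar N)+O(\Lambda/\sqrt M)$. By Lemma A.2(a), the list has $O(\Lambda)$ members. By Markov's inequality, it misses $N$ with probability $O(1/\Lambda)$ on average over $t$. Fano's inequality for lists gives
$$\bar I\ge(1-O(1/\Lambda))\ln|\mathcal J|-\ln(C\Lambda)\ge\Lambda-O(\ln\Lambda).$$
Together with (7), this proves the claim.

Some fixed $N\in\mathcal J$ has at least this mean regret for infinitely many $T$. Since $\bar T_N\to\bar T$ and $\kappa=1/(\chi\bar T)$, equation (1) proves the first statement.

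Inequality (7) holds however $\tau_t$ is chosen. Forming the list from $\tilde\tau_t$ therefore proves the second statement. ∎

## Appendix D: Proof of Lemma 5.2

**Structure of an epoch.** Rule 1 applies on an initial segment, possibly empty. There it follows one execution of Search, because the last flag does not change. Consecutive uses of rule 2 hold the same level.

If rule 2 is used at $t-1$ and rule 3 at $t$, the accepted sets at these two times differ. Rule 3 then applies for $F$ slots, or until the epoch ends. Any $F$ consecutive jams end the epoch.

An epoch thus consists of at most $3F$ jams, $O(\Lambda)$ tests, $O(\Lambda)$ single silent slots and at most two holds. The jams and single silent slots cost $O(F)$.

Call each test or hold a *run*, counting only slots from time 1 onward. For a run at level $m$, put $d=\min\{1,|\ln(N/n_m)|\}$. Before each slot of a run, the preceding slots of that run, up to $R$ of them, are $m$-balanced.

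**Silent slots.** Take at most $R-D$ consecutive slots of a hold. Every marker that silences one of them ends in the interval found regular just before the last of them. So at most $(1+\delta)kr\rho$ of these slots are silent. By (3), any $n$ consecutive slots of a hold contain at most
$$(1+o(1))\frac\Lambda g\Big(\frac nM+1\Big)\tag{8}$$
silent slots. In particular, any $j\le R$ consecutive slots contain at most $\min\{j,C\Lambda\}=o(\theta(j))$ of them.

**Runs with $d<\lambda^3/\sqrt M$.** A non-silent slot costs $O(\lambda^6/M)=o(\Lambda/M)$. Silent slots occur only in holds of dense levels. In that case $N\ge M^{1/5}/2$, so each silent slot costs
$$U_N^*T_\sigma=(1+o(1))\,g\kappa\bar T_N .$$
By (8), these runs cost at most $\beta_N$ per slot, plus $O(\Lambda)$ for each of the two holds.

**Runs with $d\ge\lambda^3/\sqrt M$.** Put $j=\min\{R,\lceil C_2F/d^2\rceil\}$ for a large constant $C_2$. For either value of the minimum,
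$$c_1dj\ge4\theta(j)\qquad\text{and}\qquad d^2j=O(F).$$
Divide the run into stretches of $j$ slots. If the run outlasts a stretch, that stretch is balanced and has at most $\theta(j)$ silent slots. By Lemma A.1(c), its idle count then differs from the sum of the conditional idle probabilities by at least $c_1dj-2\theta(j)\ge2\theta(j)$.

This difference is a martingale sum with variance at most $j\le\theta(j)^2$. So the run outlasts each stretch with conditional probability at most $1/2$. Its mean length is at most $2j$, and its mean regret is $O(d^2j+\Lambda)=O(F)$.

We use this bound for the two holds and for a test already in progress at time 1. Every other test starts from $G_0=0$. By Hoeffding's inequality, it outlasts $n\ge C\lambda/d^2$ slots with probability at most $2e^{-cd^2n}$. Its mean regret is therefore $O(\lambda)$, and all these tests together cost $O(\Lambda\lambda)=O(F)$.

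Let $Z$ be the sum of all costs above other than the rate $\beta_N$. ∎

## Appendix E: Proof of Lemma 5.3

Start time just after the flag. Consider an *ideal process* that runs Search with unlimited memory, ignores later flags, and omits the balance and regularity checks. We show that, with probability $1-o(1)$, it produces no flag in $H$ slots and Algorithm 1 takes the same actions.

### E.1 Concentration

The *noise* of a count is that count minus the sum of the conditional probabilities. The following events hold together with probability $1-o(1)$.

**(E1)** In every test and for every $j$, the idle count of the first $j$ slots has noise at most $\frac12\sqrt{\lambda j}$ in absolute value. Apply the maximal Azuma–Hoeffding inequality on dyadic ranges of $j$. The failure probability is $O(\Lambda\ln M)e^{-c\lambda}$.

**(E2)** In every interval of $j\le R$ slots, all three counts have noise at most $\theta(j)/2$ in absolute value. For the threshold $\frac12\sqrt{Fj}$, a union bound gives failure probability $O(HM)e^{-cF}$. For the threshold $\frac12\sqrt{\lambda^5M}$, apply the maximal inequality on stretches of $2M$ slots that start at multiples of $M$. This gives $O(H/M)e^{-c\lambda^5}$.

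**(E3)** No run with $d<1$ contains a flag. By Lemma A.1(c), the failure probability is at most $H(1-c)^F$.

### E.2 The search succeeds

Let $m_0$ be the largest level with $n_{m_0}\le N$. By (E1) and Lemma A.1(c), a test of another level never discards the side containing $m_0$. In a test of $m_0$, the drift of $G_j$ is $O(j/\sqrt M)=O(\sqrt j)$, so that test discards nothing. Hence Search commits to some level $m$.

Before the last slot of any test, $|G_j|\le\sqrt{\lambda j}$. By (E1), this gives $c_1dj\le\frac32\sqrt{\lambda j}$. A test of length $n$ therefore satisfies
$$d^2n\le C\lambda.\tag{9}$$
In particular, the committed level has $d^2\le C\lambda^4/M$.

The tested levels are distinct. By (9) and Lemma A.2(a), all tests together take at most
$$O(\Lambda\lambda)+2j_{\max}+2\sum_{i\ge1}\min\{j_{\max},\,C\lambda M/i^2\}=O(M/\lambda)\tag{10}$$
slots.

By (9), the drift of the counts over $j$ slots of a test is $O(dj)=O(\sqrt{\lambda j})=o(\theta(j))$. With (E2), every test is balanced.

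Tests with $d=1$ last $O(\lambda)<F$ slots, and a silent slot precedes every run. With (E3), no flag occurs.

### E.3 The watermark is readable

Suppose that $m$ is dense, and put $P=P_{N,\hat\tau_m}$. Then $\|P-P^*\|=O(M^{-1/5})$. So a marker has probability $q(1+O(M^{-1/6}))$ under $P$. Generate the hold from an i.i.d. sequence of law $P$, overwriting its silent slots by $0$.

Two markers cannot overlap. The probability that two markers of the i.i.d. sequence end within $2\sqrt M$ slots of each other is thus $O(H\sqrt Mq^2)=o(1)$. Exclude this event. Markers contain no idle slot, and $D+\ell<\sqrt M$. So overwriting neither creates nor destroys a marker, and the frames are disjoint.

Cut the i.i.d. sequence into pieces of $\lceil\sqrt M\rceil$ slots. Some marker crosses a boundary with probability $O(H\ell q/\sqrt M)=o(1)$; exclude this too. The indicators that the pieces contain a marker are i.i.d., with mean $(1+o(\delta))q\lceil\sqrt M\rceil$.

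Group the pieces into cells of $(1+o(1))\delta R/10$ slots. By Chernoff's bound, every cell has a marker count within a factor $1\pm\delta/10$ of $q$ times its length, except with probability
$$O(\Lambda/\delta)e^{-c\delta^3k}\le O(\Lambda/\delta)\Lambda^{-c/\delta}=o(1).$$
Approximating intervals by cells from inside and outside gives:

**(E4)** Any $R$ consecutive slots of the hold contain between $(1-\delta)k$ and $(1+\delta)k$ marker ends.

Put $k'=\lceil(1-\delta)k\rceil-1$. Fix a block that $m$ does not own, and fix $k'$ consecutive marker indices. Whether a slot lies in this block of one of these frames is determined by the past. When the frames are disjoint, all $k'\rho$ such slots are played at $\hat\tau_m$. Since $\delta k\to\infty$, the probability that the frames are disjoint and all these slots are idle is at most
$$P(0)^{k'\rho}\le e^{-(1-2\delta)gk\rho}\le B^{-1-\delta}.$$
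There are $rB$ blocks and, on (E4), $O(\Lambda k)$ starting indices. Also $\Lambda krB^{-\delta}\le O(\Lambda^3)\Lambda^{-c/\delta^4}=o(1)$. So with probability $1-o(1)$:

**(E5)** No block that $m$ does not own is entirely idle in $k'$ consecutive frames.

### E.4 Algorithm 1 follows the ideal process

Now let $m$ be dense or not. Over $j\le R$ slots of the hold, the drift of the counts from $jQ_m$ is $O(\lambda^2\sqrt j)$ plus the number of silent slots. By (E4), the latter is at most $\min\{j,C\Lambda\}$. Both terms are $o(\theta(j))$, because $\lambda^4=o(F)$ and $\Lambda=o(F)$.

By (E2) and (E4), all these intervals are $m$-regular. Level $m$ is accepted whenever the last $R$ slots lie within the hold.

Suppose that another level $m'$ is also accepted at such a time. Then $\|Q_m-Q_{m'}\|\le2\theta(R)/R$. By Lemma A.1(b),
$$|1/n_m-1/n_{m'}|\le C\lambda^{5/2}/\sqrt M.\tag{11}$$
If either level is not dense, the left side is at least $M^{-2/5}/2$, a contradiction. If both are dense, Lemma A.2(c) gives
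$$0<|m-m'|\le C\lambda^{5/2}e^\Lambda<B^r .$$
So $m'$ owns a block that $m$ does not own. Acceptance of $m'$ makes this block idle in at least $k'$ consecutive frames, since only the last frame can be incomplete. This contradicts (E5).

We conclude by induction over time. While the flag is in the context, rule 1 copies the ideal process, because no check fails. After the flag leaves, every interval examined by rule 2 begins at least $M-R-2F$ slots after the flag. This is at least $M/(2\sqrt\lambda)$, so by (10) the interval lies within the hold. Rule 2 therefore holds $m$, as the ideal process does. ∎

## Appendix F: Proof of Theorem 5.5(b)

Here the densities $n_m$ are all the integers in $[2,\bar N]$, and Search makes $O(\ln M)$ tests. Run Algorithm 1 with no level declared dense, and with
$$\lambda=M^{\gamma/2},\qquad F=\lceil\lambda^5\rceil,\qquad H=\lceil e^{\sqrt\lambda}\rceil .$$
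Keep the formulas for $R$, $\theta$ and $j_{\max}$. There is no watermark. We have $\lambda^4=o(F)$, $\lambda\ln M=o(F)$ and $F=o(M/\lambda)$.

In Appendix D, a run with $n_m\ne N$ now has $d\ge1/(2\bar N)>\lambda^3/\sqrt M$. A run with $n_m=N$ has zero regret. The same estimates thus bound the mean regret of a whole epoch by $O(F)$.

In Appendix E, the failure probabilities of (E1)–(E3) sum to at most
$$O(\ln^2M)e^{-c\lambda}+O(HM)e^{-c\lambda^5}=o(1).$$
Section E.2 applies with $O(\ln M)$ tests, and Section E.3 is not needed. In Section E.4, inequality (11) already excludes every other level, because distinct reciprocals differ by at least $\bar N^{-2}\ge\lambda^4/\sqrt M$. So each epoch that follows a flag lasts more than $H$ slots with probability $1-o(1)$.

Counting epochs as in Proposition 5.4 gives long-run mean regret $O(F/H)$. By (1), the throughput loss is at most $\exp(-M^c)$. ∎
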